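# Exactly How Balanced Should Causal Covariates Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate balancing reweights $n$ treated participants until $d$ covariate means are within some tolerance of a target. When $d\gg n$, neither the best tolerance nor the error of the best estimator has been known. We determine both, with exact leading constants, for linear outcomes whose coefficients have $\ell_1$ norm at most $k$. The covariates are bounded but arbitrarily dependent, and selection is restricted only by a bound $R$ on the density ratio. The critical tolerance is $\tau_*=\sqrt{2R\log(d/n)/n}$. With noisy outcomes, balancing at $\tau_*$ has error $k\tau_*$, and no estimator of any kind does better in the worst case. In particular, $\sqrt n$-consistency is possible if and only if $d=O(n)$. With noiseless outcomes, weights which ignore the outcomes still have error $k\tau_*$, but the midpoint of two linear programs has error $k\tau_*/2$. This factor of two is optimal when $d$ is superpolynomial in $n$. Finally, a covariate's tolerance need only depend on its rank in a list, and not on $d$.

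## 1 Introduction

The treated participants of an observational study rarely resemble the population of interest. Covariate balancing reweights them so that they do (Ben-Michael et al., 2021). Given their covariates $X_1,\dots,X_n\in\mathbb R^d$ and a target mean $M$, it picks a probability distribution $W$ near the uniform distribution $U$. The penalized form is

$$\min_W\ \max_j\Big|\sum_i W_iX_{ij}-M_j\Big|+\lambda\cdot\mathrm{Divergence}(W\,\|\,U),\tag{1}$$

and the constrained form is

$$\min_W\ \mathrm{Divergence}(W\,\|\,U)\quad\text{s.t.}\quad\Big|\sum_iW_iX_{ij}-M_j\Big|\le\tau_j\ \text{ for all } j.\tag{2}$$

Kaul and Kim (2025) asked which $\lambda$ or $\tau$ minimizes the error of the resulting estimate, especially when $d\gg n$. For noiseless linear outcomes, they derived a finite-sample interval and minimized its radius. Their weights depend on the outcomes, contrary to Rubin's (2008) principle of outcome-free design. They also noted that $\sqrt n$-consistency of balancing is unproven even under sparsity, and that irrelevant covariates degrade it.

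Minimizing one upper bound does not settle their question. That requires knowing the smallest error which any method can guarantee, with and without the help of the outcomes.

### 1.1 Our Contributions

We compute these minimax errors. They are governed by

$$\tau_*=\sqrt{\frac{2R\log(d/n)}{n}}.$$

1. **The right tolerance is $\tau_*$.** Slightly larger tolerances are feasible for every covariate distribution. Slightly smaller ones can be infeasible, even with negative weights.
2. **With noise, plain balancing is optimal.** Program (1), with the $\chi^2$ divergence and $\lambda=n^{-1/2}$, has error $k\tau_*$. No estimator improves the leading constant.
3. **Without noise, the outcomes halve the error.** Outcome-blind weights have worst-case error $k\tau_*$, even for 2-sparse outcomes. A simple outcome-aware estimator achieves $k\tau_*/2$, which is optimal when $\log d\gg\log n$.
4. **The $j$-th covariate can be balanced as if it were the last.** One set of weights achieves tolerance about $\sqrt{2R\log(j/n)/n}$ on every covariate $j\gg n$.

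Section 4 states and proves the main theorems. Section 5 covers $\sqrt n$-consistency, irrelevant covariates, data-dependent intervals and estimated targets.

## 2 Previous Work

### 2.1 Choosing the Tolerance

**Entropy balancing** (Hainmueller, 2012) and **stable balancing weights** (Zubizarreta, 2015) use the KL and $\chi^2$ divergences in (2). Wang and Zubizarreta (2020) select the tolerance by a bootstrap heuristic.

**Approximate residual balancing** (Athey et al., 2018) uses the fact that tolerance $O(\sqrt{\log d/n})$ is feasible under overlap. It reaches the rate $n^{-1/2}$ by adding a regression step and assuming exact sparsity. Hirshberg and Wager (2021) extend this augmentation to general function classes. Yang et al. (2026) calibrate balancing by its risk under a structured high-dimensional design.

### 2.2 Optimality Analyses

Conditionally on the covariates, linear estimators are minimax without noise (Micchelli and Rivlin, 1977) and nearly minimax with Gaussian noise (Donoho, 1994). Armstrong and Kolesár (2021) apply this theory to treatment effects, and Armstrong et al. (2020) to $\ell_1$-bounded regression.

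These results let the outcome model be chosen after the covariates are drawn. Hirshberg et al. (2019) point out that this is pessimistic for a random sample. The difference can be unbounded: with discrete covariates, polynomial approximation beats standard weighting by a factor of $\log n$ (Zeng et al., 2024; Tan and Syrgkanis, 2026).

Cai and Guo (2017) and Bradic et al. (2019) prove random-design lower bounds for sparse and approximately sparse regression, up to unspecified constants. Those bounds cannot locate the optimal tolerance, or tell whether outcomes help.

### 2.3 Borrowed Techniques

The order $\sqrt{\log(d/n)/n}$ is familiar from Spencer's (1985) discrepancy theorem, and unequal tolerances from Lovett and Meka (2015). There, the designer chooses the assignment, whereas ours is drawn by an unknown mechanism.

Our upper bound uses Maurey's random rounding (Pisier, 1981) as a PAC-Bayesian posterior, in the manner of margin bounds (Schapire et al., 1998). The midpoint estimator is the central algorithm of optimal recovery. What is new is its factor-two gain under random sampling. Our lower bounds build on the truncation argument of Chatterjee and Diaconis (2018).

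## 3 Preliminaries

We observe $n$ independent treated participants $(X_i,Y_i)$, with covariates drawn from $\mathcal S$. The target population has covariate distribution $\mathcal T$, of which we see only the mean $M$. (Section 5.4 allows an estimated mean.) The goal is the mean treated outcome $\mu_1$ in the target. An average treatment effect is the difference of two such means.

**Task 3.1 (Minimax radius).** Fix $\alpha\in(0,\frac12)$. Find the smallest $\nu$ for which some estimator satisfies $|\hat\mu_1-\mu_1|\le\nu$ with probability $1-\alpha$, on every instance meeting Assumptions 3.2 and 3.3.

Write $\nu_{\rm all}$ for this infimum over all estimators. Write $\nu_{\rm blind}$ for the infimum over *blind* estimators. These have the form $\hat\mu_1=\sum_iW_iY_i$, where the real weights $W_i$ do not depend on the outcomes.

### 3.1 Mathematical Notation

Let $\widetilde M=\sum_iW_iX_i$ and $L=\log(d/n)$. Programs (1) and (2) will use the divergence $\chi^2(W\|U)=n\|W\|_2^2-1$. We write $a\sim b$ for $a/b\to1$, and TV for total variation distance.

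### 3.2 Assumptions

The outcome model is that of Kaul and Kim, who take $\sigma=0$.

**Assumption 3.2 (Linear outcomes).** $X_i\in[-1,1]^d$. For some $v_*$ with $\|v_*\|_1\le k$, we have $\mu_1=v_*^\top M$ and $Y_i=v_*^\top X_i+\zeta_i$. The noise satisfies $\mathbb E[\zeta_i\mid X_i]=0$ and $\mathbb E[\zeta_i^2\mid X_i]\le\sigma^2$.

**Assumption 3.3 (Overlap).** The unknown density ratio $r=d\mathcal T/d\mathcal S$ is at most $R$. We write $r_i=r(X_i)$ and $\bar r=\frac1n\sum_ir_i$.

**Assumption 3.4 (Asymptotics).** $R\ge2$ and $\alpha$ are fixed. As $n\to\infty$, we have $d/n\to\infty$, $\log d\le\sqrt n$ and $\sigma=O(k)$.

### 3.3 A Naive Confidence Interval

For any blind weights, Hölder's and Chebyshev's inequalities give, with probability $1-\alpha$,

$$|\hat\mu_1-\mu_1|\le k\|\widetilde M-M\|_\infty+\sigma\|W\|_2/\sqrt\alpha.\tag{3}$$

By a union bound, the oracle weights $W_i\propto r_i$ have imbalance at most about $\sqrt{2R\log d/n}$.

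This analysis could be loose in three ways. Fitted weights may balance better than the oracle. Hölder's inequality lets $v_*$ align with the realized imbalance, although $v_*$ is fixed first. And the weights ignore the outcomes.

## 4 Minimax Analysis

The first theorem says which tolerances can be achieved. Let $V_j=\mathbb E[r_i^2(X_{ij}-M_j)^2]$. Note that $V_j\le R\,\mathrm{Var}_{\mathcal T}(X_j)\le R$. Define

$$\tau_j=\big(\sqrt{2V_j}+\delta\big)\sqrt{\frac{L_0+\log(1+j/n)}{n}}.\tag{4}$$

**Theorem 4.1.** For each $\delta\in(0,1)$, there are $L_0$ and $n_0$, depending only on $\delta$ and $R$, such that the following holds under Assumptions 3.2 and 3.3. If $n\ge n_0$ and $\log d\le\sqrt n$, then with probability at least $1-2/n$, some probability distribution $W^\circ$ satisfies

$$(1-\delta)r_i\le nW_i^\circ\le(1+\delta)r_i\ \text{ for all } i,\qquad\Big|\sum_iW_i^\circ X_{ij}-M_j\Big|\le\tau_j\ \text{ for all } j.$$

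For nearly noiseless outcomes, we use the following estimator. Let $\sigma'=\sqrt{\sigma k\tau_*}$, and collect the coefficients which fit the data:

$$\mathcal V=\Big\{v:\ \|v\|_1\le k,\ \ \frac1n\sum_i|Y_i-v^\top X_i|\le\sigma'\Big\}.$$

The **midpoint estimator** averages the values of two linear programs:

$$\hat\mu_{\rm mid}=\frac12\Big(\min_{v\in\mathcal V}v^\top M+\max_{v\in\mathcal V}v^\top M\Big).\tag{5}$$

It returns zero if $\mathcal V$ is empty. Our main result is the following.

**Theorem 4.2.** Suppose Assumptions 3.2–3.4 hold.

**(a) Critical tolerance.** For fixed $c>1$, the common tolerance $c\tau_*$ is feasible with probability tending to one, uniformly over instances. For fixed $c<1$, there are instances where, with probability tending to one, no real weights have $\|\widetilde M-M\|_\infty\le c\tau_*$.

**(b) Blind weights.** $\nu_{\rm blind}\sim k\tau_*$. This is attained by (1) with $\lambda=n^{-1/2}$. The lower bound holds even for noiseless outcomes with two nonzero coefficients.

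**(c) Noisy outcomes.** If $k\tau_*=o(\sigma)$ and $k/\sigma\le(d/n)^{o(1)}$, then $\nu_{\rm all}\sim k\tau_*$.

**(d) Noiseless outcomes.** If $\sigma=o(k\tau_*)$, then (5) attains the radius $(1+o(1))k\tau_*/2$. If also $\log d/\log n\to\infty$, then $\nu_{\rm all}\sim k\tau_*/2$.

Both conditions in (c) hold for fixed $k,\sigma>0$. When $\log d/\log n\to\infty$, the first condition implies the second. In that regime, the minimax error doubles as the noise level passes the scale $k\tau_*$.

A tolerance $c\tau_*$ with $c>1$ really does cost a factor $c$. If there is only one nonzero covariate and it is imbalanced, then its constraint in (2) binds, and the outcome $kX_{i1}$ has error $ck\tau_*$.

### 4.1 Intuition

Under the oracle weights, roughly $de^{-t^2/2}$ covariates are imbalanced by $t$ standard errors purely by chance. With $n$ weights to adjust, about $n$ of them can be repaired. Equating these counts gives $t=\sqrt{2\log(d/n)}$. Theorem 4.1 shows that this count is valid under arbitrary dependence.

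A confounder whose true imbalance is just below this level looks like far more than $n$ innocent covariates. Blind weights cannot repair them all. If the outcome is spread over many such confounders and is noisy, then it does not help to find them either.

Without noise, $\mu_1$ lies between the two linear programs in (5). Since $v_*$ was fixed before the sample, each program misses $\mu_1$ by at most $k\tau_*$, rather than the $2k\tau_*$ which Hölder's inequality allows. The two misses have opposite signs, so their average is at most $k\tau_*/2$.

### 4.2 Proof of the Upper Bounds

All the upper bounds come from one uniform inequality, proved in Appendix A.

**Lemma 4.3.** Let $\xi_1,\dots,\xi_n\in[-b,b]^d$ be independent, with $\sum_i\mathbb E\xi_i=0$. Let $V_j=\frac1n\sum_i\mathrm{Var}(\xi_{ij})$, and define $\tau_j$ by (4). Let $\mathcal K=\{v:\sum_j|v_j|\tau_j\le1\}$, and fix $v_0\in\mathcal K$. There are $L_0$ and $n_0$, depending only on $\delta$ and $b$, such that if $n\ge n_0$ and $\log d\le\sqrt n$, then with probability at least $1-1/n$,

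$$\Big|\frac1n\sum_i(v-v_0)^\top\xi_i\Big|\le1+\frac\delta n\sum_i\big|(v-v_0)^\top\xi_i\big|\qquad\text{for all }v\in\mathcal K.$$

We apply it to $\xi_i=r_i(X_i-M)$, with $b=2R$.

**Proof of Theorem 4.1.** Use the lemma with $v_0=0$ and a parameter $\delta'$. By the minimax theorem,

$$\min_{a\in[1-\delta',1+\delta']^n}\ \max_{v\in\mathcal K}\ \frac1n\sum_ia_iv^\top\xi_i=\max_{v\in\mathcal K}\ \frac1n\sum_i\big(v^\top\xi_i-\delta'|v^\top\xi_i|\big)\le1.$$

So some $a$ satisfies $|\frac1n\sum_ia_i\xi_{ij}|\le\tau_j$ for all $j$, with $\delta'$ in (4). Let $W_i^\circ\propto a_ir_i$. By Hoeffding's inequality, $|\bar r-1|\le\delta'$ with probability at least $1-1/n$. The normalizer $\frac1n\sum_ia_ir_i$ then lies between $(1-\delta')^2$ and $(1+\delta')^2$. Taking $\delta'$ small in terms of $\delta$ and $R$ gives both conclusions. ∎

Under Assumption 3.4, $\bar\tau:=\max_j\tau_j\le(1+\delta)\tau_*$ for large $n$. This proves the feasibility claim in (a).

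**Upper bound in (b).** We have $\chi^2(W^\circ\|U)\le n\max_iW^\circ_i\le2R$, and $n^{-1/2}=o(\tau_*)$. So the optimal value of (1) is at most $(1+2\delta)\tau_*$. Its solution therefore has imbalance at most $(1+2\delta)\tau_*$, and

$$\|W\|_2^2\le(1+3\sqrt n\,\tau_*)/n=o(\tau_*^2).$$

Apply (3) at level $\alpha/2$, and let $\delta\to0$. ∎

**Upper bound in (d).** By Markov's inequality, $v_*\in\mathcal V$ with probability tending to one. On this event, take any $v\in\mathcal V$. Put $\beta=(v-v_*)^\top M$ and $g_i=(v-v_*)^\top X_i$. Then $\frac1n\sum_i|g_i|\le2\sigma'$ and $(v-v_*)^\top\xi_i=r_i(g_i-\beta)$.

Apply Lemma 4.3 to $v/(k\bar\tau)$, with $v_0=v_*/(k\bar\tau)$. Simultaneously for all $v\in\mathcal V$,

$$\bar r|\beta|-2R\sigma'\le k\bar\tau+\delta\big(\bar r|\beta|+2R\sigma'\big).$$

Since $\sigma'=o(k\tau_*)$ and $\bar r\to1$, this gives $|\beta|\le B$, where $B=(\frac{1+\delta}{1-\delta}+o(1))k\tau_*$. Because $v_*\in\mathcal V$, the maximum in (5) lies in $[\mu_1,\mu_1+B]$, and the minimum lies in $[\mu_1-B,\mu_1]$. Their average is within $B/2$ of $\mu_1$. Let $\delta\to0$. ∎

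### 4.3 Proof of the Lower Bounds

The lower bounds hide a biased covariate among unbiased ones. Let $Q$ be uniform on $\{\pm1\}^N$. Let $P$ be the product distribution on $\{\pm1\}^N$ with means $m_1,\dots,m_N$. A *block* $\mathbf x=(x_1,\dots,x_D)$ is generated by drawing a uniform position $I$, and then independent columns. The *planted* column $x_I$ has law $P$, and the others have law $Q$. Appendix B proves the following.

**Lemma 4.4.** Let $\varepsilon\in(0,\frac14)$ and $\ell>0$. Suppose $\max_i|m_i|\le\varepsilon$, $\sum_im_i^2\le2(1-4\varepsilon)\ell$ and $D\ge e^\ell$. Put $\omega=e^{-\varepsilon^2\ell}$.

1. The law of $\mathbf x$ is within TV distance $3\omega$ of $Q^D$.
2. If $g$ is Hilbert-valued and $\mathbb E_Pg=0$, then $\mathbb E\big\|\mathbb E[g(x_I)\mid\mathbf x]\big\|\le3\omega\sup_x\|g(x)\|$.
3. If $D\ge Ne^\ell$, then $\mathbb E\sup_A|\Pr(x_I\in A\mid\mathbf x)-P(A)|\le C\omega$ for a universal $C$. The supremum is over slabs $A=\{x:a\le w^\top x\le a'\}$.

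Fix a small $\varepsilon$, and put

$$\theta=(1-4\varepsilon)\tau_*,\qquad k'=(1-\varepsilon)k,\qquad\ell=(1-2\varepsilon)L.$$

We let $n\to\infty$, and then $\varepsilon\to0$. In this subsection, $X_j$ denotes covariate $j$ of a generic participant.

Our three constructions share a design. $X_1$ is the indicator of a *subgroup*, which has probability $p$ under $\mathcal S$ and probability one under $\mathcal T$. Outside the subgroup, all covariates and outcomes are zero. Unused covariates are zero everywhere. Planted positions are drawn once, as part of a prior over instances. We always have $M=(1,0,\dots,0)$, so $M$ reveals nothing.

We condition on the set of $N$ sampled subgroup members. With probability tending to one, at most $(1+\varepsilon)^2n/R$ of them will have a nonzero planted mean, and that mean will be $\pm\theta$. Hence

$$\sum_im_i^2\le2(1+\varepsilon)^2(1-4\varepsilon)^2L\le2(1-4\varepsilon)\ell,$$

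as Lemma 4.4 requires. Note that $\omega=e^{-cL}$, for a constant $c>0$ depending on $\varepsilon$.

**1. The impostor instance: parts (a) and (b).** Let $p=(1+\varepsilon)/R$. On the subgroup, covariates $2,\dots,d$ form one block with planted mean $\theta$. Under $\mathcal T$, they are independent fair signs. Then $r\le1/(p(1-\theta))\le R$. For a fair sign $z$, drawn once, let

$$Y=k'X_I+\varepsilon kzX_1.$$

Restrict any blind weights to the subgroup, call the result $W$, and let $w=\sum_iW_i$. The error is $k'(W^\top x_I+zh)$, where $h=\varepsilon(w-1)/(1-\varepsilon)$.

We claim that, uniformly over fixed $W$, for independent $x\sim P$ and $z$,

$$\Pr\big(|W^\top x+zh|\le(1-3\varepsilon)\theta\big)\le\tfrac12+o(1).\tag{6}$$

There are four cases, each assuming that the earlier ones fail.

- If $|w-1|>\varepsilon$, then $|h|>\theta$, so at most one value of $z$ works.
- If some $|W_i|>\theta$, then given everything else, at most one value of $x_i$ works.
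- If $\|W\|_2>\theta^{3/4}$, then the Berry–Esseen theorem bounds the probability by $O(\theta^{1/4})$.
- Otherwise, write $x_i=B_i+(1-B_i)S_i$, with independent $B_i\sim\mathrm{Bernoulli}(\theta)$ and fair signs $S_i$. The sum $\sum_iW_iB_i$ has mean at least $(1-\varepsilon)\theta$ and variance at most $\theta^{5/2}$. So it exceeds $(1-2\varepsilon)\theta$ with probability $1-o(1)$. Given $B$, the rest of $W^\top x+zh$ is symmetric, so it is nonnegative with probability at least $\frac12$.

For each $z$, the event in (6) is a slab. Also, $d-1\ge Ne^\ell$. So Lemma 4.4(3) extends (6) to the planted column $x_I$ and weights chosen from the covariates. Since $\alpha<\frac12$, we obtain $\nu_{\rm blind}\ge(1-3\varepsilon)k'\theta$. This proves (b).

Next, suppose some weights have imbalance at most $(1-3\varepsilon)\theta$. Then $|w-1|\le\varepsilon$, and the slab $\{|W^\top x|\le(1-3\varepsilon)\theta\}$ contains every column. Its conditional probability given $\mathbf x$ is therefore one. The last three cases above, with $h=0$, bound its $P$-probability by $\frac12+o(1)$. By Lemma 4.4(3), such weights exist with probability $o(1)$. This proves (a). ∎

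For (c) and (d), we construct two priors, indexed by $z=\pm1$. They have opposite values of $\mu_1$, and their data laws are at TV distance $o(1)$. Any radius below $|\mu_1|$ then has coverage at most $\frac12+o(1)$ under one of them.

**2. The crowd instance: part (c).** Let $p=(1+\varepsilon)/R$ and $s=\lfloor(\varepsilon/4\theta)^2\rfloor$, so $s\asymp n/L$. On the subgroup, use $s$ independent blocks of size $\lfloor(d-1)/s\rfloor\ge e^\ell$. They have planted positions $I_1,\dots,I_s$ and planted mean $\theta$. Define

$$A=\frac1s\sum_{b=1}^sX_{I_b}-\theta X_1.$$

Within the subgroup, $\mathbb EA=0$ and, for large $n$,

$$\mathbb E|A|\ge(\mathbb EA^2)^{3/2}/(\mathbb EA^4)^{1/2}\ge1/(2\sqrt s).$$

Let $\mathcal T$ have the following density with respect to the subgroup's law:

$$1-\frac{\theta}{\mathbb E|A|}\big(\operatorname{sign}A-\mathbb E\operatorname{sign}A\big)\in[1-\varepsilon,1+\varepsilon].$$

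Then $r\le R$ and $\mathbb E_{\mathcal T}A=-\theta$. By exchangeability, each planted covariate has target mean zero. The other block covariates are independent of $A$, so they also have target mean zero.

On the subgroup, let

$$Y=zk'A+\zeta,\qquad\zeta=-zk'A'+\tfrac\sigma2G.$$

Here $A'$ is an independent copy of $A$, and $G$ is an independent standard normal. The noise is admissible because $k^2/s\asymp k^2\tau_*^2=o(\sigma^2)$. We have $\|v_*\|_1=k'(1+\theta)\le k$ and $\mu_1=-zk'\theta$.

Let $\mathbf X$ and $\mathbf Y$ collect the subgroup's covariates and outcomes. The law of $\mathbf X$ does not depend on $z$. Neither does the law of $\mathbf Y$, since $A-A'$ is symmetric. By Pinsker's inequality, it suffices to show that the mutual information $\mathsf I(\mathbf X;\mathbf Y)$ tends to zero for each $z$.

Apply the chain rule over the independent blocks. In the term for each block, revealing the other blocks, their planted positions and the variables $A'$ can only add information. This leaves

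$$\mathsf I(\mathbf X;\mathbf Y)\le s\cdot\mathsf I(\mathbf x;\ ax_I+\mathbf G),\qquad a=\frac{2k'}{s\sigma},$$

where $\mathbf x$ is a single block and $\mathbf G$ is standard normal in $\mathbb R^N$.

Let $\phi_x$ be the density of $ax+\mathbf G$. Put $\bar\phi=\mathbb E_P\phi_x$ and $g(x)=\phi_x/\bar\phi-1\in L^2(\bar\phi)$. Then $\mathbb E_Pg=0$. By convexity of the $\chi^2$ divergence,

$$\|g(x)\|^2=\chi^2(\phi_x\|\bar\phi)\le\max_{x'}\chi^2(\phi_x\|\phi_{x'})\le e^{4a^2n}-1.$$

The KL divergence is at most the $\chi^2$ divergence. So Lemma 4.4(2) gives

$$\mathsf I(\mathbf X;\mathbf Y)\le s\,\mathbb E\big\|\mathbb E[g(x_I)\mid\mathbf x]\big\|^2\le3s\omega\big(e^{4a^2n}-1\big)\le12\,sa^2n\,e^{4a^2n}e^{-cL}.\tag{7}$$

By the two conditions in (c),

$$a^2n\asymp L(k\tau_*/\sigma)^2=o(L),\qquad sa^2n\asymp L(k/\sigma)^2\le e^{o(L)}.$$

So (7) tends to zero, and $\nu_{\rm all}\ge k'\theta$. Part (b) supplies the matching upper bound. ∎

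**3. The mirror instance: part (d).** Let $p=2/R$. Give each subgroup member a latent fair sign $Z$, and condition on these signs too. Reserve a set $J$ of $n^3$ covariates, which are independent fair signs on the subgroup. Divide the others into $s=n^7$ equal blocks. Their size exceeds $e^\ell$, because $\log n=o(L)$.

Given $Z$, the planted covariates are independent, with mean $\theta(Z-z)/2$. Let $\mathcal T$ be the law of the covariates given subgroup membership and $Z=z$. This event has probability $1/R$, so $r\le R$. The planted covariates have target mean zero.

Draw independent standard normal coefficients $g_j$ once, and define the noiseless outcome

$$Y=k'\Big(\frac1s\sum_{b=1}^sX_{I_b}+\frac{z\theta}2X_1\Big)+\frac{k}{n^4}\sum_{j\in J}g_jX_j.$$

Then $\mu_1=zk'\theta/2$. We have $\|v_*\|_1\le k$ with prior probability $1-o(1)$, so conditioning on that event costs $o(1)$ in TV.

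On the subgroup, the first term equals $k'(\theta Z_i/2+E_i)$, with $\mathbb E\|E\|_2^2\le n/s=n^{-6}$. Given all the covariates and positions, the second term is a centered Gaussian vector with covariance $k^2n^{-8}\mathbf X_J\mathbf X_J^\top$. Since

$$\mathbb E\|n^{-3}\mathbf X_J\mathbf X_J^\top-\mathrm{Id}\|_F^2\le1/n,$$

the smallest eigenvalue of this covariance is at least $k^2n^{-5}/2$ with probability $1-O(1/n)$. Deleting $E$ from the outcomes therefore changes the data law by $O(n^{-1/2})$ in TV.

After this deletion, the outcomes are independent of the blocks given the $Z_i$. By Lemma 4.4(1), replacing all the blocks by fair signs costs at most $3n^7\omega=o(1)$. The resulting data law does not depend on $z$. Hence $\nu_{\rm all}\ge k'\theta/2$. ∎

## 5 Extensions of Main Analysis

### 5.1 Consistency at the Parametric Rate

**Corollary 5.1.** Fix $k,\sigma>0$ and $R\ge2$, and suppose $\log d\le\sqrt n$. Then

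$$\nu_{\rm all}\asymp\nu_{\rm blind}\asymp\sqrt{\log(e+d/n)/n}.$$

So uniform $\sqrt n$-consistency is possible if and only if $d=O(n)$.

*Proof.* Theorem 4.1 and (3), applied to program (2), give the upper bound. For the lower bound, pass to subsequences. If $d/n\to\infty$, use Theorem 4.2(c). If $d/n$ is bounded, a constant covariate with Gaussian noise already forces error of order $n^{-1/2}$. ∎

By Theorem 4.2(b), even exact sparsity cannot make blind weights uniformly $\sqrt n$-consistent when $d\gg n$. In this model, the use of outcomes by Athey et al. (2018) is therefore necessary.

### 5.2 Irrelevant Covariates

List the covariates in any order fixed in advance. Solve (2) with the tolerances (4), replacing $V_j$ by $R$. Comparison with $W^\circ$ gives $\|W\|_2^2\le2R/n$. So, with probability at least $1-\alpha-2/n$,

$$|\hat\mu_1-\mu_1|\le\sum_j|v_{*j}|\,\tau_j+\sigma\sqrt{2R/(\alpha n)}.$$

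The right side does not involve $d$. Appending irrelevant covariates leaves it unchanged, provided that overlap still holds and $\log d\le\sqrt n$.

Up to reordering, no tolerance profile is better to first order. Suppose tolerances $\tau'_1\le\dots\le\tau'_d$ are feasible with probability bounded away from zero on every instance. Apply Theorem 4.2(a) to the first $m$ covariates. Whenever $m/n\to\infty$, it gives

$$\tau'_m\ge(1-o(1))\sqrt{2R\log(m/n)/n}.$$

### 5.3 Data-Dependent Intervals

**Corollary 5.2.** Under the conditions of Theorem 4.2(c), take any random interval with coverage $1-\alpha$ on all instances. On some instance with $v_*=0$, its length is at least $(2-o(1))k\tau_*$ with probability at least $1-2\alpha-o(1)$.

*Proof.* In the crowd instance, both data laws are close to the law under which $\mathbf X$ and $\mathbf Y$ are independent given subgroup membership. That law is a mixture of instances with $v_*=0$, in which all of $Y$ is noise. Under it, the interval contains both $k'\theta$ and $-k'\theta$ with probability at least $1-2\alpha-o(1)$. ∎

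The noiseless gain is also unavailable to any interval which contains $v^\top M$ for every $v$ fitting the data, as that of Kaul and Kim does. When all outcomes vanish, linear programming duality gives such an interval radius at least $k\min_{W\in\mathbb R^n}\|\widetilde M-M\|_\infty$. By Theorem 4.2(a), this can be $(1-o(1))k\tau_*$.

### 5.4 Estimated Targets

Suppose we only see $\widehat M$, with $\|\widehat M-M\|_\infty\le\rho$. The error bounds for (1) and (5) then grow by at most $2k\rho+o(k\tau_*)$, provided $\rho=O(\tau_*)$. They are unchanged to first order if $\rho=o(\tau_*)$.

The usual single study has its own constant. Let $n$ now count all participants, drawn independently. Treatment $T_i$ is unconfounded, with unknown propensity $e(x)\in[\eta,1-\eta]$ for a fixed $\eta\in(0,\frac12)$. The target is the whole population, $\widehat M$ is the pooled sample mean, and estimators may use every participant's data. Put

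$$\tau_\eta=\sqrt{2\,\frac{1-\eta}{\eta}\,\frac{\log(d/n)}n}.$$

**Theorem 5.3.** Fix $k$ and $\sigma$, and suppose $n^{1+c}\le d\le e^{\sqrt n}$ for some $c>0$. If $\sigma>0$, then $\nu_{\rm all}\sim\nu_{\rm blind}\sim k\tau_\eta$. If $\sigma=0$, then (5), with target $\widehat M$, attains the radius $(1+o(1))k\tau_\eta/2$.

*Proof.* Condition on all the covariates. Put $r_i=T_i/e(X_i)$ and $\xi_i=r_i(X_i-\widehat M)$. Lemma 4.3 applies with $V_j\le(1-\eta)/\eta$. The arguments of Section 4.2 then give both upper bounds for estimating $v_*^\top\widehat M$. This differs from $\mu_1$ by $O_P(k/\sqrt n)$, which is negligible.

For the lower bound, adapt the crowd instance. Set

$$X_1\equiv1,\qquad\theta=(1-4\varepsilon)\tau_\eta,\qquad s=\lfloor(\theta\log n)^{-2}\rfloor.$$

Draw $T$ with odds $q=(1+\varepsilon)\eta/(1-\eta)$. Give the planted covariates mean $\theta$ among the treated and $-q\theta$ among the controls. Their population mean is then zero. Let $A'$ have the law of $A$ among the treated, and set all control outcomes to zero. Again $\mu_1=-zk'\theta$.

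Condition on the treatments. With probability tending to one, $\sum_im_i^2\le(1+\varepsilon)nq\theta^2\le2(1-4\varepsilon)\ell$. Inequality (7) holds as before. It tends to zero, because

$$a^2n\asymp L^2(\log n)^4/n=o(L),\qquad sa^2n\asymp L(\log n)^2=e^{o(L)}.$$

It remains to check overlap. The log-odds of $e(X)$ equal $\log q$ plus a sum of $s$ terms. Given $T$, these terms are independent, with size $O(\theta)$ and mean $O(\theta^2)$. By Hoeffding's inequality, $e(X)\notin[\eta,1-\eta]$ with probability $e^{-\Omega(\log^2n)}$. Clipping $e$ to this range leaves $\mu_1$ unchanged and changes the data law by $o(1)$. ∎

## 6 Conclusion

In the worst case, covariates should be balanced to about $\sqrt{2\log(d/n)}$ standard errors, which is as tightly as they can be. With noisy outcomes, these weights are optimal among all estimators, so outcome-free design costs nothing to first order. With noiseless outcomes and very many covariates, it costs a factor of exactly two.

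We have not determined $\nu_{\rm all}$ when $\sigma\asymp k\tau_*$, or when $d$ is polynomial in $n$ and $\sigma/k$ is polynomially small. Our constants are first-order limits as $\log(d/n)$ grows, and convergence to them may be slow.

## A Proof of Lemma 4.3

A single union bound is insufficient, because a linear function may be large on a set which the sample misses. We slice each function by magnitude and use a different prior for each slice. The lowest slice determines the constant.

Constants $C,c>0$ depend only on $\delta$ and $b$. Fix a small $\varepsilon>0$. Take $L_0$, and then $n$, sufficiently large. Write

$$L_j=L_0+\log(1+j/n),\qquad t_j=\sqrt{L_j/n},\qquad\kappa_j=\sqrt{2V_j}+\delta.$$

Then $\tau_j=\kappa_jt_j$ and $t_d=O(n^{-1/4})$. Since $V_j\le b^2$, there is $c_0=c_0(\delta,b)>0$ with $2V_j\le(1-c_0)\kappa_j^2$.

For a function $F$, let

$$\mathbb P_nF=\tfrac1n\textstyle\sum_iF(\xi_i),\qquad\mathbb PF=\mathbb E\,\mathbb P_nF,\qquad\mathbb VF=\tfrac1n\sum_i\mathrm{Var}\,F(\xi_i).$$

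For $v\in\mathcal K$, let $f(\xi)=(v-v_0)^\top\xi$. Then $\mathbb Pf=0$ and $|f|\le2b/\min_j\tau_j\le\sqrt n$.

**Slices.** Define

$$B_m=2^m\varepsilon^{-4},\qquad K_m=(m+1)\varepsilon^{-2},\qquad\gamma_m=B_m^2/K_m.$$

Here $m$ runs from $0$ to the first index with $B_m\ge\sqrt n$. With $B_{-1}=0$, put

$$\psi_m(x)=\min(|x|,B_m)-\min(|x|,B_{m-1}).$$

Let $\varphi(x)$ be one of $x$, $-x$ and $-|x|$. Put $\varphi_m(x)=\operatorname{sign}(\varphi(x))\psi_m(x)$. These slices are 1-Lipschitz and bounded by $B_m$. They satisfy $\sum_m\varphi_m(f)=\varphi(f)$ and $\sum_m\psi_m(f)=|f|$.

**Posterior.** At level $m$, use the grid widths

$$h_j=\min(\gamma_mt_j/\kappa_j,\ B_m/K_m).$$

Independently round each $v_j$ to an adjacent point $u_j\in h_j\mathbb Z$, so that $\mathbb E_uu_j=v_j$. Then $\mathbb E_u|u_j|=|v_j|$ and $\mathrm{Var}(u_j)\le|v_j|h_j$. Let $f_u(\xi)=(u-v_0)^\top\xi$.

For fixed $\xi$, the difference $f_u-f$ is a centered sum of independent terms. Its variance is at most $b^2\gamma_m/\delta^2$, and its terms are bounded by $bB_m/K_m$. By Bernstein's inequality,

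$$\Pr\nolimits_u(|f_u-f|>B_m/4)\le2e^{-cK_m}.$$

Let $\psi$ be $\varphi_m$ or $\psi_m$ with $m\ge1$, or $\varphi_0$ with $\varphi(x)=\pm x$. We bound the bias $|\mathbb E_u\psi(f_u)-\psi(f)|$ in two cases.

- If $|f|\notin[B_m/4,2B_m]$, then $\psi$ is affine within distance $B_m/4$ of $f$. By Cauchy–Schwarz, the bias is at most $CB_me^{-cK_m}$.
- Otherwise, the bias is at most $C\sqrt{\gamma_m}\le C\varepsilon|f|$. This case occurs for at most four values of $m$.

Summed over $m$, these biases are at most

$$C\varepsilon(1+|f|).\tag{8}$$

When $\varphi(x)=-|x|$, the remaining slice $\varphi_0$ has bias at most $C\sqrt{\gamma_0}=C\varepsilon^{-3}$.

**Prior.** On the level-$m$ grid, define the probability distribution

$$\pi_m(u)=\prod_j\frac{1-p_j}{1+p_j}\,p_j^{|u_j|/h_j},\qquad p_j=\gamma_m^{-1}e^{-(1+\varepsilon)L_j}.$$

We have $\sum_{j\ge1}(1+j/n)^{-1-\varepsilon}\le n/\varepsilon$. So, for large $L_0$,

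$$\sum_j\log\frac{1+p_j}{1-p_j}\le\frac{\varepsilon n}{\gamma_m},\qquad\log\frac1{p_j}\le(1+2\varepsilon+m)L_j.$$

Using $L_j=nt_j^2$ and $\sum_j|v_j|\kappa_jt_j\le1$, we get

$$H_m:=\mathbb E_u\log\frac1{\pi_m(u)}\le n(1+3\varepsilon+m)\Big(\frac1{\gamma_m}+\frac{K_mt_d}{\delta B_m}\Big).\tag{9}$$

**Concentration.** Fix $\lambda>0$ with $2\lambda B_m\le1$. For $|x|\le1$, we have $e^x\le1+x+\frac12x^2(1+|x|)$. Apply the resulting Chernoff bound to each $\varphi_m(f_u)$, and take a union bound with weights $\pi_m(u)$. Then average over the posterior. With probability at least $1-e^{-n^{1/4}}$, for all $v\in\mathcal K$,

$$\mathbb E_u(\mathbb P_n-\mathbb P)\varphi_m(f_u)\le\frac\lambda2(1+2\lambda B_m)\,\mathbb E_u\mathbb V\varphi_m(f_u)+\frac{H_m+n^{1/4}}{\lambda n}.\tag{10}$$

**Upper slices.** For $m\ge1$, take $\lambda=\varepsilon/B_m$. The first term in (10) is at most $\varepsilon\,\mathbb P\,\mathbb E_u\psi_m(f_u)$. By (8), these terms sum to at most $C\varepsilon(1+\mathbb P|f|)$. By (9), the second terms sum to at most

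$$C\sum_m(m+1)^2\big(\varepsilon2^{-m}+\varepsilon^{-3}t_d\big)+C\varepsilon^{-1}n^{-1/4}\le C\varepsilon+o(1),$$

since there are $O(\log n)$ levels.

**Lowest slice.** For $m=0$, take $\lambda=2/\gamma_0=2\varepsilon^6$. For any reals $a,a',x,x'$,

$$|\varphi_0(a+x)-\varphi_0(a'+x')|\le\min(|a-a'|,2B_0)+|x-x'|.$$

Apply this with $a=f(\xi_i)$ and $x=(u-v)^\top\xi_i$, using an independent copy of $\xi_i$ for $a'$ and $x'$. A variance is half the mean squared difference of two independent copies, so

$$\mathbb E_u\mathbb V\varphi_0(f_u)\le(1+\varepsilon)\sum_j|v_j|h_jV_j+\frac{4B_0}\varepsilon\,\mathbb P|f|.$$

The sum is at most $\gamma_0(1-c_0)/2$. Together with (9), this bounds (10) by

$$\frac{1-c_0}2+\frac12+C\varepsilon(1+\mathbb P|f|)+o(1).$$

**Summation.** Add the slices and account for the biases (8). For all $v\in\mathcal K$,

$$(\mathbb P_n-\mathbb P)\varphi(f)\le1-\frac{c_0}2+C\varepsilon\big(1+\mathbb P|f|+\mathbb P_n|f|\big),\tag{11}$$

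with an additional term $C\varepsilon^{-3}$ when $\varphi(x)=-|x|$.

First use $\varphi(x)=-|x|$, with a fixed small value $\varepsilon_1$ satisfying $C\varepsilon_1\le\frac13$. This gives $\mathbb P|f|\le2\mathbb P_n|f|+C_1$, where $C_1$ depends only on $\delta$ and $b$. Now use $\varphi(x)=\pm x$, with a new value of $\varepsilon$:

$$|\mathbb P_nf|\le1-\frac{c_0}2+C\varepsilon\big(1+C_1+3\,\mathbb P_n|f|\big).$$

For small enough $\varepsilon$, this is at most $1+\delta\,\mathbb P_n|f|$. Take $L_0$ and $n_0$ large enough for both values of $\varepsilon$. The total failure probability is $O(e^{-n^{1/4}}\log n)\le1/n$. ∎

## B Proof of Lemma 4.4

Let $\Lambda=dP/dQ$ and $K=e^{(1-\varepsilon)\ell}$. By Taylor's theorem,

$$\mathbb E_P\Lambda^\varepsilon=\prod_i\frac{(1+m_i)^{1+\varepsilon}+(1-m_i)^{1+\varepsilon}}2\le\exp\Big(\frac{\varepsilon(1+\varepsilon)}{2(1-\varepsilon)}\sum_im_i^2\Big)\le e^{\varepsilon(1-2\varepsilon)\ell}.$$

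Markov's inequality gives $P(\Lambda>K)\le\omega$. The truncation $F=\Lambda\mathbf 1\{\Lambda\le K\}$ satisfies $\mathbb E_QF^2\le K$.

Let $g$ be Hilbert-valued, with $\|g\|\le1$. Split $\Lambda$ into $F$ and $\Lambda-F$. Bounding the first part by its variance, and the second by the triangle inequality, gives

$$\mathbb E_{Q^D}\Big\|\frac1D\sum_j\Lambda(x_j)g(x_j)-\mathbb E_Pg\Big\|\le\sqrt{K/D}+2\omega\le3\omega.\tag{12}$$

A block has density $\bar\Lambda=\frac1D\sum_j\Lambda(x_j)$ with respect to $Q^D$. Given the block, $I=j$ with probability $\Lambda(x_j)/(D\bar\Lambda)$. So (12) with $g=1$ proves part 1. With $\mathbb E_Pg=0$, it proves part 2.

For part 3, we use the maximal inequality for a class of sets with VC dimension $V$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1):

$$\mathbb E_{Q^D}\sup_A\Big|\frac1D\sum_jF(x_j)\mathbf 1_A(x_j)-\mathbb E_QF\mathbf 1_A\Big|\le C\sqrt{V\,\mathbb E_QF^2/D}.$$

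Slabs have $V=O(N)$, so the right side is $O(\sqrt{NK/D})=O(\omega)$. Replacing $F$ by $\Lambda$ adds at most $2\omega$. By the same change of measure, the quantity in part 3 equals

$$\mathbb E_{Q^D}\sup_A\Big|\frac1D\sum_j\Lambda(x_j)\mathbf 1_A(x_j)-\bar\Lambda P(A)\Big|.$$

This is at most $O(\omega)+\mathbb E_{Q^D}|\bar\Lambda-1|$, which is $O(\omega)$ by (12). ∎
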